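# Topology Inference with Low-Order Cumulants: The Limits of the Möbius Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The routing matrix of a network can be computed from multivariate cumulants of end-to-end delays, but high-order cumulants are hard to estimate. Sparse Möbius Inference, due to Smith, Jafarpour, Swami and Bullo, therefore caps the order and fills in the missing cumulants with a weighted lasso. We determine how low the cap can be, granting the procedure exact cumulants and an exact support estimate. Consider $n$ paths and at most $m$ links, with arbitrary routing and link cumulants of either sign. In the worst case, the best weights that do not depend on the measured values need order $2n\sqrt{\theta(1-\theta)}+O(\sqrt n)$, where $\theta\le 1/2$ has binary entropy $(\log_2 m)/n$. For $m\le n$ they need order $\Theta(\sqrt m)$, although order $\lfloor\log_2 m\rfloor+1$ determines the routing matrix. For positive link cumulants, we classify all weights that are a fixed, polynomially bounded function of the number of paths on a link. Order $\log_2 m+O(1)$ suffices if the function is a polynomial without constant term, and order $m^{\Omega(1)}$ is necessary otherwise. The two weightings originally proposed need orders $\Omega(\sqrt n)$ and $\Omega(n)$ on every binary multicast tree with $n$ receivers and gamma delays.

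## I. Introduction

An operator who cannot query routers may still want to know which paths share which links. Smith, Jafarpour, Swami and Bullo [1] showed that the joint distribution of end-to-end delays answers this question for arbitrary routing. Their exact algorithm uses cumulants of order $n$ for $n$ paths, which is impractical. Their second method, Sparse Möbius Inference, uses a small order and chooses the unmeasured cumulants to minimize a weighted 1-norm. In their experiments with exact cumulants and up to 28 paths, order three was usually enough.

The weights of this lasso are left to the user, and [1] reports that they matter: uniform weights tend to lose links that carry a single path. It is natural to hope that well-chosen weights would turn the heuristic into a guarantee at low order. This paper determines how far that hope can be realized.

*Literature Review.* Most tomographic topology inference rests on pairwise statistics. Delay covariances determine multicast trees [2], and path correlations determine more general graphs under conditions on the routing [3]. The cumulant method of [1] removes those conditions. We know of no earlier recovery guarantee or lower bound for its lasso. The optimality conditions that we use are standard [4], and weights are known to improve recovery thresholds for random measurements when there is prior information on the support [5].

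The benchmark for the lasso comes from design theory. Bounds on null designs [6] and marginal polytopes [7] imply that logarithmic order determines a network with $m$ links. We recall the argument in Lemma 3.

Our proofs draw on the theory of bounded polynomials on the Boolean cube. The square-root phenomenon goes back to Nisan and Szegedy [8]. We adapt two constructions of dual polynomials: Špalek's, which is supported on squares [9], and that of Bogdanov, Mande, Thaler and Williamson, which is a parity times a square [10]. Kothari [11] determined, up to constant factors, the quantum query complexity of identifying one of $m$ strings of length $n$. Our threshold has the same order of growth, and we borrow from that literature the reduction to about $m$ coordinates and the use of edge costs on a decision tree [12]. Those results do not give the leading constant or treat weights. The curve $2\sqrt{\theta(1-\theta)}$ is familiar from the 2-norm uncertainty principle on the cube [13], and complex-analytic methods for functions with restricted spectrum appear in [14].

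*Contributions.* First, we find the worst-case order of the lasso, optimized over all weights that do not depend on the measured values, to within $O(\sqrt n)$ (Theorem 5). When link cumulants may have either sign, no such weights improve on uniform weights by more than this error. For $m\le n$, the order needed is exponentially larger than the order that determines the network.

Second, we treat positive cumulants, as with gamma delays, where the weights do matter. Among fixed, polynomially bounded functions of the link load, exactly the polynomials without constant term achieve logarithmic order (Theorem 9). For example, the weights $|P|$ and $|P|^2$ on path sets $P$ achieve it, while $|P|^{3/2}$ does not.

Third, we give lower bounds for the two weightings of [1] that apply to individual networks, including all binary multicast trees with gamma delays (Theorem 10).

*Organization.* Section II describes the model and the lasso. Sections III, IV and V present the three results in turn. The lemmas are proved in the appendices.

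## II. Modeling and Preliminaries

### A. Model and Assumptions

There are $n$ monitor paths, indexed by $[n]=\{1,\dots,n\}$. The path delays are $\mathbf V=\mathbf R\mathbf U$, where $\mathbf R$ is a binary routing matrix and the link delays $U_\ell$ are independent. The *path set* of a link is the nonempty set of paths that use it, and its *load* is the size of this set. A link of load one is *private*. The family $\mathcal S$ of all path sets of links determines $\mathbf R$ up to column order.

We allow any family $\mathcal S$. To realize one in a graph, place the links in a row and join the successive links of each path by connectors of constant delay. Connectors do not affect cumulants of order two or more, and we do not count them as links.

Let $t\ge2$ be the cumulant order, called $i_{\max}$ in [1], and let $\kappa_i$ denote the $i$th cumulant. All networks below satisfy the three assumptions of [1], for $2\le i\le\max\{n,t\}$:

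1. Different links have different path sets.
2. Every $\kappa_i(U_\ell)$ is nonzero.
3. If a set of paths has common links, the sum of $\kappa_i(U_\ell)$ over those links is nonzero.

Put $g(P)=\kappa_t(U_\ell)$ if $P$ is the path set of $\ell$, and $g(P)=0$ for $P\notin\mathcal S$. For $1\le|P|\le t$, the sum $f(P)=\sum_{Q\supseteq P}g(Q)$ is an order-$t$ cumulant of $\mathbf V$ [1, Sec. III].

### B. The Lasso

Sparse Möbius Inference has three stages [1, Sec. V]. Stage 1 estimates the support of $f$. We grant it the exact answer, described by the family $\mathcal B$ of maximal members of $\mathcal S$. Stage 2 takes a threshold $s$ and keeps the candidates

$$\mathcal D=\mathcal B\cup\{P:\ 1\le|P|\le s,\ P\subseteq B\text{ for some }B\in\mathcal B\}.$$

Stage 3 takes positive weights $d(P)$. With exact cumulants, it solves

$$\min_{u\in\mathbb R^{\mathcal D}}\ \sum_{P\in\mathcal D}d(P)|u(P)|\quad\text{subject to}\quad\sum_{Q\in\mathcal D,\ Q\supseteq P}u(Q)=f(P)\quad(P\in\mathcal D,\ |P|\le t).\tag{1}$$

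The variables in [1] are the superset sums of $u$, which is an invertible change of coordinates. With noisy cumulants, the constraints are replaced by a quadratic penalty. The output is the support of the minimizer.

**Definition 1 (Tuning and Recovery).** A *tuning* is a choice of $s$ and $d$. It may depend on $n$, on $t$, on a bound $m$ for the number of links, and on $\mathcal B$, but on nothing else. The lasso *recovers* a network if (1) is feasible and every minimizer has support $\mathcal S$.

Call a network *anchored* if $[n]$ and $[n-1]$ belong to $\mathcal S$. Then $\mathcal B=\{[n]\}$. If $s\le n-2$, Stage 2 discards a true link and recovery fails. In lower bounds for anchored networks, we may therefore assume that $\mathcal D$ contains every nonempty set.

### C. Preliminaries and Notation

The *degree* of a function on $2^{[n]}$ is its degree as a multilinear polynomial in the indicators $\mathbf 1[i\in P]$. If $q$ has degree at most $t$, its average over the $j$-element subsets of a fixed set $B$ is a univariate polynomial $\bar q(j)$ of degree at most $t$ [15]. We call $\bar q$ the *symmetrization* of $q$ over $B$.

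A function $h$ is *$t$-null* if $\sum_P h(P)q(P)=0$ for every $q$ of degree at most $t$. If $s=n$ and $u$ is feasible in (1), then $u-g$ becomes $t$-null when we extend it by zero outside $\mathcal D$ and choose its value at $\emptyset$ to make its sum zero. We write $\|h\|_S=\sum_{P\in S}|h(P)|$, and $\|h\|$ for the sum over all sets. We set $d(\emptyset)=0$.

**Lemma 2 (Certificates).** *If the lasso recovers a network, then there is a function $q$ of degree at most $t$ with*

$$q(\emptyset)=0,\qquad |q|\le d\ \text{ on }\mathcal D,\qquad q=d\operatorname{sign}g\ \text{ on }\mathcal S.\tag{2}$$

*The same holds if the penalized lasso, for any data, has a minimizer with the support and signs of $g$.*

The polynomial lower bounds in this paper all work by ruling out (2). They therefore also show that no sample makes the penalized lasso return the correct signed support.

**Lemma 3 (Size of Null Functions [6], [7]).** *A nonzero $t$-null function has at least $2^t$ positive entries and at least $2^t$ negative entries.*

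Two networks with at most $m$ links and the same order-$t$ cumulants differ by a $t$-null function with at most $2m+1$ nonzero entries. Hence any order $t>\log_2m$ determines $\mathcal S$ among such networks.

**Lemma 4 (An Identity on Squares).** *Let $t,K\ge1$ and $M>K$ be integers. There is a function $\psi$ supported on $\{0,\dots,K\}\cup\{Mj^2:1\le j\le t\}$ such that $\sum_k\psi(k)\bar q(k)=0$ for every univariate $\bar q$ of degree at most $t$, and*

$$\psi(i)=(-1)^i\binom Ki\prod_{j=1}^t\Big(1-\frac{i}{Mj^2}\Big)^{-1}\quad(0\le i\le K),\qquad|\psi(Mj^2)|\le2\binom{Mj^2-1}{K}^{-1}.$$

*In particular, for $K=1$ and $M=4$,*

$$|\psi(1)|>1>\sum_{j=1}^t|\psi(4j^2)|.\tag{3}$$

## III. The Best Possible Weights

Let $H$ be the binary entropy in bits. For $2\le m\le2^n$, define

$$\Lambda(n,m)=2n\sqrt{\theta(1-\theta)},\qquad\text{where }\theta\in(0,\tfrac12]\text{ and }nH(\theta)=\log_2m.$$

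Since $nH(1/n)\ge\log_2n$, we have $\Lambda(n,m)\le2\sqrt n$ whenever $m\le n$.

**Theorem 5 (Optimal Order of the Lasso).** *Let $3\le m<2^n$ and $t\ge3$. The following are true:*

*(i) Suppose that*

$$t\le\Lambda(n,m)-5\sqrt n\qquad\text{or}\qquad t\le\tfrac12\sqrt{\min\{n,m-3\}}.$$

*Then for every tuning, the lasso fails to recover some network with $n$ paths and at most $m$ links. Each link delay in this network takes two values, and its $t$th cumulant may have either sign.*

*(ii) Suppose that*

$$t\ge\Lambda(n,m)+\tfrac32\sqrt n\qquad\text{or}\qquad t\ge4\sqrt m.$$

*Then the lasso with uniform weights and $s=n$ recovers every network with $n$ paths and at most $m$ links.*

Thus the least order $t\ge3$ at which some tuning always succeeds is $\Lambda(n,m)+O(\sqrt n)$. It is $\Theta(\sqrt m)$ for $m\le n$, and $(1+o(1))\Lambda(n,m)$ when $\log m/\log n\to\infty$.

### A. Lower Bound

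We first construct a null function that is concentrated on few sets, without reference to the weights. We then move it to a place where the given weights cannot compensate for it.

**Lemma 6 (Concentrated Null Functions).** *Under either hypothesis of Theorem 5(i), there are a $t$-null function $h$ and a family $S\subseteq\operatorname{supp}h$ with $|S|\le m-2$ and $\|h\|_S>\|h\|_{S^c}$.*

**Lemma 7 (Prescribed Signs).** *Let $t\ge3$. For any family $\mathcal S$ of nonempty sets and any signs on $\mathcal S$, there are positive two-valued link delays that satisfy the three assumptions and give $g$ those signs.*

*Proof of Theorem 5(i).* All anchored networks have the same $\mathcal B$, so the tuning assigns them the same $s$ and $d$. We may assume that $\mathcal D$ contains every nonempty set.

Take $h$ and $S$ from Lemma 6. For $W\subseteq[n]$, put $h_W(P)=h(P\triangle W)$ and $S_W=\{P\triangle W:P\in S\}$. Complementing variables preserves degree, so $h_W$ is $t$-null. Define

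$$E(W)=\sum_{P\in S_W}d(P)|h_W(P)|-\sum_{P\notin S_W}d(P)|h_W(P)|.$$

Summing over $W$ gives

$$\sum_WE(W)=\big(\|h\|_S-\|h\|_{S^c}\big)\sum_Pd(P)>0,$$

so we can fix $W$ with $E(W)>0$.

Let $\mathcal S=(S_W\setminus\{\emptyset\})\cup\{[n],[n-1]\}$, which has at most $m$ members. By Lemma 7, choose delays so that $g$ has the sign of $h_W$ on $S_W\setminus\{\emptyset\}$. A certificate (2) would give

$$0=\sum_Ph_W(P)q(P)\ge E(W)>0,$$

a contradiction. ∎

### B. Upper Bound

Above the threshold, no family of $m$ sets can carry much of a null function.

**Lemma 8 (Limits on Concentration).** *Let $2\le m\le2^n$ and $t+1>\Lambda=\Lambda(n,m)$. If $h$ is $t$-null and $|S|\le m$, then*

$$\|h\|_S\le\exp\Big(-\frac{(t+1-\Lambda)^2}{2n}\Big)\|h\|.$$

*Proof of Theorem 5(ii).* Let $\mathcal S_0=\mathcal S\cup\{\emptyset\}$. By the triangle inequality, $g$ is the unique minimizer of (1) if every nonzero $t$-null $h$ satisfies

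$$\|h\|_{\mathcal S}<\|h\|_{\mathcal S_0^c}.\tag{4}$$

Suppose that $t\ge\Lambda+\frac32\sqrt n$. Lemma 8 bounds both $\|h\|_{\mathcal S}$ and $|h(\emptyset)|$ by $e^{-9/8}\|h\|<\|h\|/3$, which gives (4).

Now suppose that $t\ge4\sqrt m$. Adding coordinates and extending $h$ by zero keeps it $t$-null, so assume $n\ge m+1$. Choose $P_0\in\operatorname{supp}h\setminus\mathcal S_0$ if there is one, and let $P_0=\emptyset$ otherwise.

Any $k$ distinct sets are separated by at most $k-1$ coordinates, since each added coordinate can be chosen to split a class. So there is $J\subseteq[n]$ of size $m+1$ on which the members of $\mathcal S_0\cup\{P_0\}$ have distinct traces $P\cap J$. Let $\mathcal T$ be the family of traces of $\mathcal S_0$. The marginal $h^J(T)=\sum_{P:P\cap J=T}h(P)$ is $t$-null on $2^J$. Also,

$$t+1-\Lambda(m+1,m+1)\ge4\sqrt m-2\sqrt{m+1}\ge1.2\sqrt{m+1}.$$

Since $e^{-0.72}<\frac12$, Lemma 8 gives $\|h^J\|_{\mathcal T}\le\eta\|h^J\|_{\mathcal T^c}$ for a constant $\eta<1$.

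Write $\|h\|_{\mathcal S_0^c}=\nu+\omega$, where $\nu$ comes from sets with trace in $\mathcal T$ and $\omega$ from the others. Then

$$\|h\|_{\mathcal S_0}\le\|h^J\|_{\mathcal T}+\nu\le\eta\omega+\nu.$$

If $\operatorname{supp}h\subseteq\mathcal S_0$, this forces $h=0$. Otherwise $\omega\ge|h(P_0)|>0$, and (4) follows. ∎

## IV. Positive Cumulants

Gamma delays, which are used in the experiments of [1], have positive cumulants of all orders. In this setting the weights make an exponential difference.

Fix a function $w:\mathbb Z_{\ge0}\to\mathbb R$ with $w(0)=0$ and $w(k)>0$ for $k\ge1$, and use the weights $d(P)=w(|P|)$. Let $T_w(m)$ be the least $t\ge2$ at which some tuning with these weights recovers every network with at most $m$ links and positive $t$th link cumulants, on any number of paths. If there is no such $t$, put $T_w(m)=\infty$.

**Theorem 9 (Dichotomy for Load-Dependent Weights).** *Suppose that $w(k)=O(k^r)$ for some integer $r\ge0$. The following are true:*

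*(i) If $w$ agrees with a polynomial on $\mathbb Z_{\ge0}$, then $T_w(m)=\log_2m+O(1)$.*

*(ii) Otherwise there is $c>0$, depending on $w$, such that $T_w(m)\ge m^c$ for all large $m$. The networks that force this have i.i.d. exponential link delays.*

*Proof.* To prove (i), take $s=n$, $t\ge\deg w$ and $2^t>m+1$. If $u$ is feasible, then $u-g$ extends to a $t$-null function $h$. Since $d$ has degree at most $t$ and $d(\emptyset)=0$,

$$\sum_Pd(P)|u(P)|\ge\sum_Pd(P)u(P)=\sum_Pd(P)g(P).$$

Equality holds exactly when $u\ge0$, and in particular for $u=g$. So every minimizer is nonnegative, and its $h$ can be negative only on $\mathcal S\cup\{\emptyset\}$. Lemma 3 forces $h=0$.

Conversely, let $2^t+2\le m$ and $n=t+3$. Form one network from the odd subsets of $[t+1]$ and another from the nonempty even subsets. Add $[n]$ and $[n-1]$ to both, and use unit exponential delays. The two networks produce the same problem (1), so one of them is not recovered.

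To prove (ii), use Newton's expansion of $w$ in the binomials $\binom kK$. As $w$ is not a polynomial, infinitely many coefficients are nonzero. Fix $K\ge r+1$ with

$$\mu=\sum_{i=0}^K(-1)^i\binom Kiw(i)\ne0.$$

Take $\psi$ from Lemma 4 and let $M\to\infty$. For $i\le K$, the product $\prod_j(1-i/(Mj^2))$ lies between $1-2K/M$ and $1$. Hence, uniformly in $t$,

$$\sum_{i=0}^K\psi(i)w(i)\to\mu,\qquad\sum_{j=1}^t|\psi(Mj^2)|\,w(Mj^2)=O\Big(\sum_{j\ge1}(Mj^2)^{r-K}\Big)=O(1/M).$$

Fix $M$, depending only on $w$, so that the first sum exceeds the second in absolute value for every $t$.

Given $t$, let $n=Mt^2$. Consider the network whose path sets are $[n]$, $[n-1]$ and all nonempty sets of size at most $K$, with unit exponential delays. It is anchored and has at most $n^K+2$ links. If it were recovered, the symmetrization of a certificate over $[n]$ would satisfy $\bar q(i)=w(i)$ for $0\le i\le K$ and $|\bar q(k)|\le w(k)$ for $k\le n$. By the choice of $M$, this contradicts $\sum_k\psi(k)\bar q(k)=0$.

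So order $t$ fails whenever $(Mt^2)^K+2\le m$, and $T_w(m)=\Omega(m^{1/(2K)})$. ∎

In particular, the weights $|P|^\alpha$ with $\alpha\ge0$ achieve logarithmic order if and only if $\alpha$ is a positive integer. The simplest good choice is $d(P)=|P|$.

## V. The Original Weights

Two weightings appear in [1]: uniform weights, and $d(P)=\lambda a(P)^b$, where $a(P)$ counts the positive entries in column $P$ of the inversion matrix. The suggested exponent $b$ lies between $0.2$ and $0.4$. For $P\in\mathcal D\setminus\mathcal B$, the number $a(P)$ counts the nonempty $Q\subseteq P$ with $|P|-|Q|$ even, so

$$2^{|P|-2}\le a(P)\le2^{|P|}.\tag{5}$$

Call a link *nested* if its path set is properly contained in that of another link. One heavily loaded nested link can defeat these weights, whatever the rest of the network looks like.

**Theorem 10 (Load Limits).** *Suppose that the lasso of order $t$, with any $s$, recovers a network that has a nested link of load $k$. The following are true:*

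*(i) If the weights are uniform, and each of those $k$ paths has a private link with positive $t$th cumulant, then $t>\frac12\sqrt k$.*

*(ii) If $d(P)=\lambda a(P)^b$ with fixed $b\in(0,1]$, then*

$$t\ge\Big(\frac{2^b-1}{2^b+1}-o(1)\Big)k\qquad\text{as }k\to\infty,$$

*uniformly over networks and delay distributions.*

*Proof.* Let $B$ be the path set of the nested link. Since $B\notin\mathcal B$, recovery requires $s\ge k$. All nonempty subsets of $B$ then lie in $\mathcal D\setminus\mathcal B$. Let $\bar q$ be the symmetrization of a certificate over $B$.

To prove (i), scale so that $d=1$. Then $\bar q(0)=0$, $\bar q(1)=1$ and $|\bar q(j)|\le1$ for $j\le k$. If $4t^2\le k$, this contradicts Lemma 4 and (3).

To prove (ii), scale so that $\lambda=1$. Put $\rho=2^{-b}$ and $y_j=\rho^j\bar q(j)$ for all $j\ge0$. By (2) and (5), $|y_j|\le1$ for $j<k$ and $|y_k|\ge\frac14$. Therefore

$$\sum_{j\ge k}y_j^2\ge\frac1{16k+1}\sum_{j\ge0}y_j^2.\tag{6}$$

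Since $\deg\bar q\le t$, we have $Y(z)=\sum_jy_jz^j=N(z)/(1-\rho z)^{t+1}$ for a polynomial $N$ of degree at most $t$. The function $\tilde Y(z)=N(z)/(z-\rho)^{t+1}$ has the same modulus as $Y$ on the unit circle. It is a power series in $1/z$ for $|z|>\rho$, so its mean square on circles decreases with the radius.

Fix $1<r<1/\rho$. On $|z|=r$, the ratio $|z-\rho|/|1-\rho z|$ is at most $L(r)=(r-\rho)/(1-\rho r)$, so $|Y|\le L(r)^{t+1}|\tilde Y|$ there. Parseval's identity gives

$$\sum_jy_j^2r^{2j}\le L(r)^{2t+2}\sum_jy_j^2.$$

With (6), this yields

$$t+1\ge\frac{k\ln r-\frac12\ln(16k+1)}{\ln L(r)}.$$

Let $k\to\infty$ and then $r\downarrow1$. The claim follows from $L(1)=1$ and $L'(1)=(1+\rho)/(1-\rho)$. ∎

Consider a binary multicast tree with $n$ receivers, in which a single link leaves the source. One of the two links below the first branch point is nested and has load at least $n/2$. With gamma delays, uniform weights therefore need order greater than $\sqrt{n/8}$ on every such tree. This is tight up to a constant factor by Theorem 5(ii), as the tree has $2n-1$ links. The weights $\lambda a(P)^b$ need order linear in $n$. Yet covariances suffice for a method that assumes a tree [2].

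### Detailed Example

Take a multicast tree with nine receivers. One link carries all nine paths, a second carries paths $1,\dots,8$, and every path has a private link. Let the delays be unit exponentials, so that $g=2$ on each link for $t=3$. Use uniform weights. If $s<8$, the second link is discarded, so let $s\ge8$.

Remove the private links of paths $1,\dots,8$ from $g$, which lowers the objective by $16$. In their place, add $5/12$ on each of the 28 pairs in $[8]$, add $-1/12$ on each of the 28 six-element subsets of $[8]$, and add $10/12$ on $[8]$. For a set $P\subseteq[8]$ of size one, two or three, the new entries contribute to $f(P)$, respectively,

$$\frac{35-21+10}{12}=2,\qquad\frac{5-15+10}{12}=0,\qquad\frac{-10+10}{12}=0.$$

These are exactly the contributions of the removed links, so the new vector is feasible. The new entries cost $178/12<16$, and the lasso fails. This is an instance of the loss of private links reported in [1], and it occurs with no noise at all.

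## VI. Conclusion

We have determined the worst-case cumulant order of the Möbius lasso under the best tuning, to within $O(\sqrt n)$. With link cumulants of either sign, that order can be exponentially larger than the order that determines the network. With positive cumulants, weighting each link by its load closes the gap, whereas the original weights do not, even on trees.

The polynomial lower bounds concern the lasso as defined in [1]. They do not cover sign constraints, or weights recomputed from the measured values. We have not shown that the exponent in Theorem 9(ii) or the constant in Theorem 10(ii) is optimal.

## Appendix A: Proofs from Section II

*Proof of Lemma 2.* Suppose that the network is recovered, and let $u$ be a minimizer. Then $\mathcal S=\operatorname{supp}u\subseteq\mathcal D$, so $g$ is feasible.

Suppose that $u\ne g$. Along the feasible line $u+\varepsilon(g-u)$, the objective is affine until a coordinate in $\mathcal S$ vanishes. It is minimal at $\varepsilon=0$, so it is constant on that interval. In at least one direction a coordinate does vanish, which gives a minimizer with smaller support. This contradicts recovery, so $g$ is a minimizer.

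By the optimality conditions for (1), there are multipliers $y_P$, indexed by $P\in\mathcal D$ with $|P|\le t$, such that $q(Q)=\sum_Py_P\mathbf 1[P\subseteq Q]$ is a subgradient of the weighted 1-norm at $g$. This is (2). For the penalized problem, the negative gradient of the quadratic term has the same form, and it is a subgradient at any minimizer. ∎

*Proof of Lemma 3.* By Möbius inversion, some $T$ has $\sum_{P\supseteq T}h(P)\ne0$. Take a minimal one, and note that $|T|\ge t+1$. The marginal of $h$ on $2^T$ is nonzero and orthogonal to all functions of degree less than $|T|$, so it is a multiple of $Q\mapsto(-1)^{|Q|}$. Thus at least $2^t$ fibers of the map $P\mapsto P\cap T$ have positive sum, and as many have negative sum. ∎

*Proof of Lemma 4.* Let $X$ be the stated set of $t+K+1$ nodes. The divided-difference coefficients $1/\prod_{y\in X\setminus\{x\}}(x-y)$ annihilate polynomials of degree at most $|X|-2$, and $|X|-2\ge t$. Normalizing them so that $\psi(0)=1$ gives the formula for $\psi(i)$. For $1\le j\le t$,

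$$\prod_{0\le l\le t,\ l\ne j}|j^2-l^2|=\tfrac12(t-j)!\,(t+j)!,$$

and so

$$|\psi(Mj^2)|=\frac{2\,(t!)^2}{(t-j)!\,(t+j)!}\cdot\frac{K!}{\prod_{l=1}^K(Mj^2-l)}\le2\binom{Mj^2-1}{K}^{-1}.$$

Finally, (3) follows from $\sum_{j\ge1}2/(4j^2-1)=1$. ∎

## Appendix B: Proofs from Section III

Write $\phi(p)=2\sqrt{p(1-p)}$, so that $\Lambda=n\phi(\theta)$.

### Proof of Lemma 6

Suppose first that $N=4t^2\le\min\{n,m-3\}$. With $\psi$ as in (3), put $h(P)=\psi(|P|)/\binom N{|P|}$ for $P\subseteq[N]$, and $h(P)=0$ otherwise. Symmetrization shows that $h$ is $t$-null. Let $S$ consist of $\emptyset$ and the singletons in $[N]$. Then $|S|\le m-2$, and (3) gives $\|h\|_S>\|h\|_{S^c}$.

Suppose next that $t\le\Lambda-5\sqrt n$. Since $5\sqrt n<\Lambda\le n$, we have $m>n>25$. Hence $\Delta=\Lambda-t-1\ge4.8\sqrt n$, and

$$\varepsilon=e^{-\Delta^2/(8n)}\le e^{-2.88}<\tfrac1{17}.$$

Choose $p\in(0,\theta)$ with $n\phi(p)=\Lambda-\Delta/2$, and define the Euclidean unit vector

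$$v(P)=p^{|P|/2}(1-p)^{(n-|P|)/2}.$$

Expand $v$ in the orthonormal basis $\chi_T(P)=2^{-n/2}(-1)^{|T\cap P|}$. The squared coefficients form the law of a random set $T$ that contains each element independently with probability $(1-\phi(p))/2$. The number $(n-t-1)/2$ exceeds the mean of $|T|$ by $\Delta/4$. Let $u$ be the part of the expansion with $|T|\le(n-t-1)/2$. Hoeffding's inequality gives $\|u-v\|_2^2\le\varepsilon$.

Put $h(P)=(-1)^{|P|}u(P)^2$. If $\deg q\le t$, then $qu^2$ has degree less than $n$ and is orthogonal to $(-1)^{|P|}$. So $h$ is $t$-null, and $\|h\|=\|u\|_2^2\ge1-\varepsilon$.

The family $S'=\{P:|P|\le\theta n\}$ has at most $2^{nH(\theta)}=m$ members. By Chernoff's bound, $\sum_{P\notin S'}v(P)^2\le e^{-nI}$, where the relative entropy $I$ satisfies

$$I=\int_p^\theta\frac{\theta-x}{x(1-x)}\,dx\ \ge\int_p^\theta(\theta-x)\phi'(x)^2\,dx\ \ge\int_p^\theta\big(\phi(\theta)-\phi(x)\big)\phi'(x)\,dx=\frac{\Delta^2}{8n^2}.$$

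Here we used $\phi'(x)^2=(1-2x)^2/(x(1-x))$ and the concavity of $\phi$. The Euclidean triangle inequality now gives

$$\|h\|_{(S')^c}\le(\sqrt\varepsilon+\sqrt\varepsilon)^2=4\varepsilon<\tfrac14\|h\|.$$

So the $m$ largest entries of $|h|$ carry more than $\frac34$ of $\|h\|$. The $m-2$ largest carry a fraction greater than $\frac34(1-\frac2m)>\frac12$. Let $S$ index the nonzero entries among them. ∎

### Proof of Lemma 7

The cumulants of a Bernoulli variable with mean $p$ satisfy $\kappa_1(p)=p$ and $\kappa_{i+1}(p)=p(1-p)\kappa_i'(p)$. Thus $\kappa_i$ is a polynomial of degree $i$. For $t\ge3$, the nonzero polynomial $\kappa_{t-1}$ vanishes at $0$ and $1$, so $\kappa_t$ takes both signs on open subintervals of $(0,1)$.

For each link, choose $p_\ell$ so that $\kappa_t(p_\ell)$ has the required sign, avoiding the roots of $\kappa_2,\dots,\kappa_{\max\{n,t\}}$. Let $U_\ell$ equal $1+\gamma_\ell$ with probability $p_\ell$, and $1$ otherwise. Each of the finitely many sums in the third assumption has the form $\sum_\ell\gamma_\ell^i\kappa_i(p_\ell)$, which is a nonzero polynomial in the $\gamma_\ell$. Generic positive $\gamma_\ell$ make all of these sums nonzero. ∎

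### Proof of Lemma 8

Identify sets with strings $x\in\{\pm1\}^n$, and assume $S\ne\emptyset$. We interpolate the signs of $h$ on $S$ by a bounded analytic function and apply the Schwarz lemma. Fix $\delta>0$ and let $\rho=e^{-\delta}$.

*Step 1: One coordinate.* Let $c_+,c_->0$ with $c_+c_-\ge1$. We claim that there are functions $A_\pm$, analytic near the closed unit disc, with $A_\pm(\pm\rho)=1$, $A_\pm(\mp\rho)=0$, and

$$\sum_\pm\frac{|A_\pm(z)|}{\cosh\delta+c_\pm\sinh\delta}\le1\qquad(|z|=1).\tag{7}$$

Decreasing $c_-$ only strengthens the claim, so assume $c_+c_-=1$. Choose $r\in(-\rho,\rho)$ with $c_\pm=(\rho\pm r)/(\rho\mp r)$. Then $\cosh\delta+c_\pm\sinh\delta=(1\mp r\rho)/(\rho\mp r)$. Define

$$A_\pm(z)=\pm\frac{(1\mp r\rho)^2(z\pm\rho)(1\pm\rho z)}{2\rho(1+\rho^2)(1-rz)^2}.$$

These functions take the required values. On the unit circle, $|1\pm\rho z|=|z\pm\rho|$ and

$$\sum_\pm(\rho\mp r)(1\mp r\rho)|z\pm\rho|^2=2\rho(1+\rho^2)|1-rz|^2.$$

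So (7) holds with equality.

*Step 2: Costs on the prefix tree.* For $p<\frac12$, let $v=\frac12\ln\frac{1-p}p$. Then $d\phi/dH=(\ln2)(\sinh v)/v$, which strictly decreases as $p$ grows. So $\phi$ is an increasing, strictly concave function of $H$ that vanishes at $0$. Its tangent at $H(\theta)$ gives $\alpha,\beta>0$ with

$$\phi(p)\le\alpha+\beta H(p)\quad(0\le p\le1),\qquad\alpha n+\beta\log_2m=\Lambda.$$

Let $\sigma$ be a proper prefix of a string in $S$. Among the strings of $S$ that begin with $\sigma$, let $p_{\sigma,\pm}$ be the fraction that continue with $\pm1$. Put $c_{\sigma,\pm}=\alpha+\beta\log_2(1/p_{\sigma,\pm})$, using the value $1/\alpha$ when the fraction is zero.

We check that $c_+c_-\ge1$ at each prefix. If one fraction is zero, the product equals one. Otherwise, Gibbs' inequality gives

$$pc_++(1-p)c_-\ge\alpha+\beta H(p)\ge\phi(p)\qquad(0\le p\le1),$$

and the choice $p=c_-/(c_++c_-)$ yields $c_+c_-\ge1$.

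For $y\in S$, write $c_i(y)=c_{y_1\cdots y_{i-1},\,y_i}$. The fractions along $y$ telescope, so

$$\sum_{i=1}^nc_i(y)=\alpha n+\beta\log_2|S|\le\Lambda.\tag{8}$$

*Step 3: Interpolation.* Apply Step 1 at every prefix. For $y\in S$, define

$$F_y(z_1,\dots,z_n)=\prod_{i=1}^nA_{y_1\cdots y_{i-1},\,y_i}(z_i).$$

Then $F_y(\rho x)=\mathbf 1[x=y]$ for all $x\in\{\pm1\}^n$. When all $|z_i|=1$, applying (7) from the leaves to the root gives

$$\sum_{y\in S}\frac{|F_y(z_1,\dots,z_n)|}{\prod_i\big(\cosh\delta+c_i(y)\sinh\delta\big)}\le1.$$

By (8) and the inequality of arithmetic and geometric means, each denominator is at most

$$\Big(\cosh\delta+\frac\Lambda n\sinh\delta\Big)^n\le e^{\delta\Lambda+n\delta^2/2}.$$

The last step is Hoeffding's lemma for a $\pm1$ variable with mean $\Lambda/n$.

Now consider the function of one variable

$$G(z)=\sum_xh(x)\sum_{y\in S}\operatorname{sign}(h(y))\,F_y(zx).$$

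We have $G(\rho)=\|h\|_S$, and $|G|\le e^{\delta\Lambda+n\delta^2/2}\|h\|$ on the unit circle. The coefficient of $z^j$ in $F_y(zx)$ has degree at most $j$ in $x$. As $h$ is $t$-null, $G$ vanishes to order at least $t+1$ at the origin. The maximum principle for $G(z)/z^{t+1}$ gives

$$\|h\|_S\le e^{-\delta(t+1-\Lambda)+n\delta^2/2}\|h\|.$$

Taking $\delta=(t+1-\Lambda)/n$ completes the proof. ∎
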